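# One More Function Value: Minimax Rates of Nonconvex Distributed Stochastic Zeroth-order Coordinate Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) coordinate methods minimize an average of $n$ stochastic nonconvex costs on $\mathbb R^p$ by evaluating each sample on a forward stencil $\{x,x+\delta e_l\}$ or a central stencil $\{x\pm\delta e_l\}$, where $l$ ranges over $n_c$ coordinates. We determine their minimax rates for the squared gradient norm after $T$ rounds. With either stencil the rate is $\sqrt{p/(n_cnT)}$. If the single point $x$ is added to the central stencil, the rate becomes
$$\min\Big\{\sqrt{p/(n_cnT)},\ \big(p^2/(\sqrt{n_c}\,nT)\big)^{2/3}\Big\}.$$
The algorithm attaining the second term reduces variance without comparing two gradients of one sample. It estimates the Laplacian and recovers the gradient through the heat equation. The lower bounds hold for all randomized algorithms, lose no logarithmic factor, and require only polylogarithmic dimension. We also obtain tight bounds when a sample reveals entire coordinate lines, and when it reveals its gradient and Hessian diagonal.

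## I. Introduction

Consider $n$ agents on a network who wish to solve
$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)].\tag{1}$$
The samples $F_i(\cdot,\xi_i)$ are smooth and possibly nonconvex, and agent $i$ observes only their values. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

The ZODIAC method of Zhang et al. [1] lets each agent draw a sample, choose $n_c$ coordinates, and take either forward or central differences along them. Its stated rate is $\mathcal O(\sqrt{p/T})$ for both options. Later distributed methods reach $\mathcal O(\sqrt{p/(nT)})$ [2]–[4]. Like centralized ZO gradient descent [5], they all need order $\epsilon^{-4}$ samples. Is this a limitation of the algorithms or of the stencils?

Known upper bounds do not decide the question. Recursive variance reduction [6] achieves $\mathcal O(p\epsilon^{-3})$ evaluations [7], [8], but it places stencils at *two* base points on the same sample. Its second-order version [9] uses Hessian–vector products. Both rely on mixed second derivatives, which cannot be observed on the coordinate lines through one point.

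Known lower bounds do not decide it either. The two-point bounds of Duchi et al. [10] concern convex problems. The $\epsilon^{-4}$ bound of Arjevani et al. [11], built on [12], does not have uniformly smooth samples. Xia and Yuan [13], following a result on balls [14], prove an $\Omega(p\epsilon^{-4})$ bound for Lipschitz samples with a smooth mean. That bound allows unlimited reuse of samples, so by [7], [8] it cannot extend to smooth samples.

This paper answers the question. The table gives the optimal total number of queries, up to constant factors, when the smoothness constant, initial gap and total gradient variance equal one.

| What one sample reveals | Optimal total number of queries |
|---|---|
| Values at $x$ and $x+\delta e_l$ | $p\,n_c^{-1}\epsilon^{-4}$ |
| Values at $x\pm\delta e_l$ | $p\,n_c^{-1}\epsilon^{-4}$ |
| Values at $x$ and $x\pm\delta e_l$ | $\min\{p\,n_c^{-1}\epsilon^{-4},\ p^2n_c^{-1/2}\epsilon^{-3}\}$ |
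| Entire coordinate lines through $x$, each line counted once | $\min\{p\epsilon^{-4},\ p^2\epsilon^{-3}\}$ |
| Gradient and Hessian diagonal at $x$ | $\min\{\epsilon^{-4},\ p^{3/2}\epsilon^{-3}\}$ |

Thus each option of [1] is confined to $\epsilon^{-4}$, however its raw values are processed, while their union is not. For $n_c=p$, the exponent changes between a stencil of $2p$ points and one of $2p+1$ points. The fourth row shows that three points on a coordinate line are as useful as the whole line. It also shows that, at high accuracy, a single base point costs a factor $p$ more evaluations than the methods of [7], [8]. The last row determines when diagonal curvature, the information estimated by optimizers such as [15], can improve on stochastic gradient descent in the worst case.

Our algorithm uses recursive estimators [6], [7], [9], Gaussian differentiation formulas [16], and multilevel sample allocation [17]. Its new ingredient is a decomposition of the gradient into layers that can be estimated from the Laplacian alone. Our lower bound, like that of [13], attaches an estimation problem to each stage of a hidden chain. Hierarchical hard instances in low dimension are known for exact oracles [18], [19]. We give a separate construction in which the estimation problems are almost or completely invisible to coordinate second differences.

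Section II fixes the model, Section III presents the algorithm, Section IV proves the lower bounds, and Section V concludes. Two technical lemmas are proved in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. The vector $e_l$ is the $l$th coordinate vector, and $\|\cdot\|$ is the Euclidean or operator norm. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries

### A. Graph Theory

The agents are the vertices of a known undirected graph $\mathcal G$. In one *round*, every agent makes at most one oracle query and exchanges messages with its neighbors. If $\mathcal G$ is connected, the agents can average one vector each in $2\,\mathrm{diam}(\mathcal G)$ rounds, by passing sums up and down a breadth-first tree.

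### B. Smooth Function

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Let $Z\sim\mathcal N(0,I_p)$ and $P_s\varphi(x)=\mathbb E\varphi(x+sZ)$. For $\varphi$ of polynomial growth, differentiating the Gaussian density gives
$$\nabla P_s\varphi(x)=\frac{\mathbb E[\varphi(x+sZ)Z]}{s},\qquad \nabla^2P_s\varphi(x)=\frac{\mathbb E[\varphi(x+sZ)(ZZ^\top-I)]}{s^2},\tag{2}$$
as well as the heat equation $\partial_sP_s\varphi=s\sum_l\partial_l^2P_s\varphi$.

### C. Gradient Approximation

A query specifies a point $x$, a radius $\delta>0$, and a nonempty set $\mathcal S\subseteq[p]$ with $|\mathcal S|\le n_c\le p$. All three may be chosen adaptively. The oracle draws a fresh sample and returns its values on one of the following sets, where $l$ ranges over $\mathcal S$:

- the **forward stencil** $\{x,\,x+\delta e_l\}$, which is Option 1 of [1, Algorithm 1];
- the **central stencil** $\{x\pm\delta e_l\}$, which is Option 2;
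- the **full stencil** $\{x,\,x\pm\delta e_l\}$.

We consider two further oracles.

- The **line oracle** returns the restriction of the sample to the lines $x+\mathbb Re_l$, $l\in\mathcal S$. The set $\mathcal S$ may have any size, and the call counts as $|\mathcal S|$ queries. In formulas for this oracle, $n_c=1$.
- The **diagonal oracle** returns the value, gradient and Hessian diagonal of a $C^2$ sample at $x$. In formulas for this oracle, $n_c=p$.

Define
$$D_l\varphi(x)=\frac{\varphi(x+\delta e_l)-\varphi(x-\delta e_l)}{2\delta},\qquad S_l\varphi(x)=\frac{\varphi(x+\delta e_l)-2\varphi(x)+\varphi(x-\delta e_l)}{\delta^2},$$
and $D\varphi=(D_l\varphi)_{l\in[p]}$. For the diagonal oracle we take $\delta=0$, $D_l=\partial_l$ and $S_l=\partial_l^2$. If $\varphi$ is $L$-smooth, then
$$|D_l\varphi-\partial_l\varphi|\le L\delta/2,\qquad |S_l\varphi|\le L,\qquad D\varphi\text{ is }\sqrt pL\text{-Lipschitz}.\tag{3}$$

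### D. Assumptions

**Assumption 1.** The graph $\mathcal G$ is connected.

**Assumption 2.** $f(0)-\inf f\le\Delta$.

**Assumption 3.** Each $F_i(\cdot,\xi_i)$ is almost surely $L$-smooth.

**Assumption 4.** $\mathbb E[(\partial_lF_i(x,\xi_i)-\partial_lf_i(x))^2]\le\zeta^2$ for all $i,l,x$. We write $\sigma^2=p\zeta^2$.

**Remark 1.** These correspond to the first four assumptions of [1]. Its fifth assumption bounds $\|\nabla f_i-\nabla f\|$. Our upper bounds do not need it, and our hard instances satisfy it because all agents have the same cost.

The results are stated in terms of
$$Q_1=\frac{pL\Delta\sigma^2}{n_c\,\epsilon^4},\qquad Q_2=\frac{p^2L\Delta\sigma}{\sqrt{n_c}\,\epsilon^3}.$$

## III. Proposed ZOLAC Algorithm

### A. Algorithm Description

The gradient of a heavily smoothed copy of $f$ can be tracked from independent samples. By the heat equation, the smoothing error depends only on the Laplacian. Second differences estimate the Laplacian with noise governed by $L$ and independent of $\sigma$. The ZO Laplacian-corrected coordinate method (ZOLAC) tracks this error one dyadic scale at a time.

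Set
$$s_m=\frac{2^{-m}\sigma}{Lp\sqrt{n_c}},\qquad M=\Big\lceil\log_2\frac{16\sigma}{\epsilon}\Big\rceil,\qquad \delta\le\frac{\epsilon}{48MpL},$$
and define the *layers*
$$\Gamma_{i,0}=P_{s_0}Df_i,\qquad \Gamma_{i,m}=-\int_{s_m}^{2s_m}s\,\nabla P_s\Big(\sum_lS_lf_i\Big)\,ds\quad(m\in[M]).$$

A *sweep* $G_i(x)$ uses $\lceil p/n_c\rceil$ fresh queries to obtain one central difference in every coordinate. Its mean is $Df_i(x)$. Each difference is an average of partial derivatives along a segment, so Assumption 4 bounds its total variance by $\sigma^2$.

Draw $Z\sim\mathcal N(0,I_p)$, and draw $\tau\in[0,1]$, $l\in[p]$ and $s\in[s_m,2s_m]$ uniformly, all independently. The estimators of a layer and of its increment along a step $h$ are
$$\begin{aligned}
g_{i,0}(x)&=G_i(x+s_0Z),\\
g'_{i,0}(x,h)&=\frac{\langle Z,h\rangle}{2s_0}\big[G_i(x+\tau h+s_0Z)-G_i(x+\tau h-s_0Z)\big],\\
g_{i,m}(x)&=-p\,s_m\,S_lF_i(x+sZ,\xi_i)\,Z,\\
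g'_{i,m}(x,h)&=-\frac{p\,s_m}{s}\,S_lF_i(x+\tau h+sZ,\xi_i)\,(ZZ^\top-I)h,
\end{aligned}$$
where $m\in[M]$. The two sweeps in $g'_{i,0}$ use independent samples.

Put $V_0=4p^2n_cL^2$ and $V_m=2p^3L^2$ for $m\ge1$. The restart periods and batch sizes are
$$K_m=\Big\lceil\frac{Ls_m}{\epsilon}\Big\rceil,\qquad B_m=\Big\lceil\frac{2^{8+m/2}V_ms_m^2}{n\epsilon^2}\Big\rceil,\qquad B'_m=\Big\lceil\frac{2^{8+m/2}V_ms_m}{nL\epsilon}\Big\rceil.$$

> **Algorithm 1 (ZOLAC).** Set $x_0=0$ and $K=\lceil8L\Delta/\epsilon^2\rceil$. For $k=0,\dots,K-1$:
> 1. Each agent $i$ updates $v_{i,m}$ for $m=0,\dots,M$.
>    - If $K_m$ divides $k$, it sets $v_{i,m}$ to the mean of $B_m$ independent copies of $g_{i,m}(x_k)$.
>    - Otherwise, it adds to $v_{i,m}$ the mean of $B'_m$ independent copies of $g'_{i,m}(x_{k-1},x_k-x_{k-1})$.
> 2. The agents compute $v_k=\frac1n\sum_{i,m}v_{i,m}$ over the tree and set $x_{k+1}=x_k-v_k/(2L)$.
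>
> Output a uniformly chosen $\hat x\in\{x_0,\dots,x_{K-1}\}$.

### B. Convergence Analysis

**Theorem 1.** *Let Assumptions 1–4 hold and let $\epsilon\le\min\{\sigma,L\Delta/\sigma\}$. With the full stencil, the line oracle or the diagonal oracle, Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in*
$$T\le C\,\frac{Q_2}{n}+C\,\frac{L\Delta}{\epsilon^2}\Big(\mathrm{diam}(\mathcal G)+\frac p{n_c}+\log\frac{2\sigma}{\epsilon}\Big)\tag{4}$$
*rounds. With any of the five oracles, minibatch gradient descent achieves (4) with $Q_1$ in place of $Q_2$.*

The proof uses two lemmas. The first shows that the layers add up to the gradient.

**Lemma 1.** *For all $i$ and $x$, $\big\|\sum_{m=0}^M\Gamma_{i,m}(x)-\nabla f_i(x)\big\|\le\epsilon/8$.*

*Proof.* The weak derivatives $\partial_l^2f_i$ are bounded by $L$. The heat equation gives
$$\nabla P_{s_M}f_i=P_{s_0}\nabla f_i-\int_{s_M}^{s_0}s\sum_l\nabla P_s\partial_l^2f_i\,ds.$$
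The left side is within $L\sqrt p\,s_M\le\epsilon/16$ of $\nabla f_i$. By (3), replacing $P_{s_0}\nabla f_i$ by $\Gamma_{i,0}$ costs at most $\sqrt pL\delta/2$.

By (2), $\nabla P_s\partial_l^2f_i$ is $2L/s^2$-Lipschitz. The function $S_lf_i$ is an average of translates of $\partial_l^2f_i$ by at most $\delta$. Replacing every $\partial_l^2$ by $S_l$ therefore costs at most $\int_{s_M}^{s_0}2pL\delta\,ds/s\le2MpL\delta$. The total error is at most $\epsilon/16+3MpL\delta\le\epsilon/8$. ∎

**Lemma 2.** *For $0\le m\le M$, the estimator $g_{i,m}(x)$ has mean $\Gamma_{i,m}(x)$ and variance at most $V_ms_m^2$. The estimator $g'_{i,m}(x,h)$ has mean $\Gamma_{i,m}(x+h)-\Gamma_{i,m}(x)$ and variance at most $V_m\|h\|^2$.*

*Proof.* The means follow from (2), the symmetry of $Z$, and integration over $\tau$. For $m\ge1$, the variance bounds follow from $|S_lF_i|\le L$, $\mathbb E\|Z\|^2=p$ and $\mathbb E\|(ZZ^\top-I)h\|^2=(p+1)\|h\|^2$.

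By (3), the variance of $g_{i,0}$ is at most $\sigma^2+p^2L^2s_0^2\le V_0s_0^2$. Similarly,
$$\mathbb E\|g'_{i,0}\|^2\le\mathbb E\Big[\frac{\langle Z,h\rangle^2}{4s_0^2}\big(2\sigma^2+4pL^2s_0^2\|Z\|^2\big)\Big]=\Big(\frac{\sigma^2}{2s_0^2}+p(p+2)L^2\Big)\|h\|^2\le V_0\|h\|^2.\qquad∎$$

*Proof of Theorem 1.* Let $\varepsilon_k=v_k-\frac1n\sum_{i,m}\Gamma_{i,m}(x_k)$. This is the sum of the sampling errors made in each layer from its latest restart onward. These errors are martingale differences, so their variances add. A given step contributes to layer $m$ for at most $K_m-1\le Ls_m/\epsilon$ values of $k$. Lemma 2 and $\sum_m2^{-m/2}<4$ yield
$$\sum_{k<K}\mathbb E\|\varepsilon_k\|^2\le\frac1{64}\Big(K\epsilon^2+L^2\sum_{k<K}\mathbb E\|x_{k+1}-x_k\|^2\Big)=\frac{K\epsilon^2}{64}+\frac1{256}\sum_{k<K}\mathbb E\|v_k\|^2.$$
Smoothness gives
$$\|\nabla f(x_k)\|^2+\tfrac12\|v_k\|^2\le4L\big(f(x_k)-f(x_{k+1})\big)+\|v_k-\nabla f(x_k)\|^2.\tag{5}$$
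By Lemma 1, the last term is at most $2\|\varepsilon_k\|^2+\epsilon^2/32$. Summing (5), we obtain $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/K+\epsilon^2/16\le\epsilon^2$.

One estimator in layer $m$ uses at most $c_m$ queries, where $c_0=4p/n_c$ and $c_m=1$ otherwise. In every case $c_mV_m\le16p^3L^2$. The number of queries per agent is therefore at most
$$\sum_mc_m\Big[\Big(\frac K{K_m}+1\Big)B_m+KB'_m\Big]\le C\Big[\frac{Kp^3Ls_0}{n\epsilon}+\frac{p^3L^2s_0^2}{n\epsilon^2}+K\Big(\frac p{n_c}+M\Big)\Big].$$
The first two terms are $\mathcal O(Q_2/n)$, because $\epsilon^2\le\sigma\epsilon\le L\Delta$. Adding the averaging rounds proves (4).

For minibatch descent, each agent averages $\lceil64\sigma^2/(n\epsilon^2)\rceil$ sweeps of forward or central differences at $x_k$. The network average has variance at most $\epsilon^2/64$ and bias at most $\epsilon/8$, so (5) applies again. ∎

## IV. Lower Bounds

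### A. Main Result

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Suppose that*
$$\epsilon\le c\min\{\sigma,L\Delta/\sigma\},\qquad p\ge C\log^3(L\Delta\sigma^2/\epsilon^4).\tag{6}$$
*Suppose a randomized algorithm makes at most $Q$ queries in total and achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 2–4. Then*

1. *$Q\ge cQ_1$ for the forward stencil and for the central stencil;*
2. *$Q\ge c\min\{Q_1,Q_2\}$ for the full stencil, the line oracle and the diagonal oracle.*

*This holds even if all agents have the same cost and communication is free.*

**Corollary 1.** *Assume (6) and $\epsilon\le\sigma/n^2$. On every connected graph, the minimax number of rounds is $\Theta(Q_1/n)$ for the forward and central stencils, and $\Theta(\min\{Q_1,Q_2\}/n)$ for the full stencil and the diagonal oracle. For the line oracle, the minimax total number of lines is $\Theta(\min\{Q_1,Q_2\})$.*

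*Proof.* We have $\min\{Q_1,Q_2\}/n\ge L\Delta\epsilon^{-2}(p/n_c)\sqrt{\sigma/\epsilon}$ and $\mathrm{diam}(\mathcal G)\le n\le\sqrt{\sigma/\epsilon}$. The second term of (4) is therefore absorbed by the first. ∎

**Remark 2.** The improvement $Q_2<Q_1$ occurs exactly when $\epsilon<\sigma/(p\sqrt{n_c})$. With unit constants this means $nT\gtrsim p^5n_c$, a very long horizon when $p$ is large. Theorem 2 shows that no algorithm can bring this threshold forward by more than a constant factor.

**Remark 3.** The central stencil uses one radius per query, as in [1, Algorithm 1]. If coordinates could have different radii, one tiny radius would recover the central value to arbitrary accuracy. Such queries are covered by the bound for the line oracle.

### B. The Hard Instance

We first work in normalized units. Fix $N=2^J\ge2$ and $\sigma_0\ge1$ with $p\ge C\log^3(N\sigma_0^2)$. Split the variable as $z=(x,y)$, with blocks $z^0=x\in\mathbb R^{p_0}$ and $z^j=y^j\in\mathbb R^{p_j}$ for $j\in[J]$.

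The instance forces $y$ through $N$ points in order. The way out of the $t$th point is revealed only when $x$ is close to a random vector $u_t$, which must be learned from noisy answers.

Fix a nondecreasing $C^\infty$ function $\lambda$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(s)=1-\lambda(4s-1)$, so $\chi=1$ for $s\le1/4$ and $\chi=0$ for $s\ge1/2$. Let $d_j=(3/2)^jd_0$, where the absolute constant $d_0\ge100$ is chosen in Lemma 5.

Take a complete binary tree with leaves $1,\dots,N$ from left to right. Give the label $v$ to the lowest common ancestor of leaves $v$ and $v+1$. A node $v$ of height $j$ receives a random *key* and a cone:
$$a_v=\gamma_jb_j+\sqrt{1-\gamma_j^2}\,a_v^\perp\in\mathbb R^{p_j},\qquad \mathcal C_v=\{y:\langle a_v,y^j\rangle>\|y^j\|/4\}.$$
Here $b_j$ is a fixed unit vector and $0\le\gamma_j\le1/8$. The $a_v^\perp$ are independent uniform unit vectors orthogonal to $b_j$. We identify $a_v$ with a vector supported on block $j$.

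Each leaf $t$ has a point $y_t$, called its *stop*. Let $v$ be the ancestor of $t$ at height $j$. Then $y_t^j=0$ if $t$ is in the left subtree of $v$, and $y_t^j=d_j^*a_v$ otherwise. The deterministic numbers $d_j^*\in(d_j-1,d_j)$ are defined in Appendix A. Distinct stops are at least $d_0$ apart, and $y_t$ depends only on $a_1,\dots,a_{t-1}$.

**Lemma 3.** *There is a function $\Psi(y)$, determined by the keys, with the following properties.*

1. *$\Psi$ is $C$-smooth, $\Psi(0)=0$, and $\Psi\ge-12d_0N$.*
2. *If $\|\nabla\Psi(y)\|<1/4$, then $\|y-y_t\|\le4\|\nabla\Psi(y)\|$ for some $t$.*
3. *If $t<N$, $\|y-y_t\|\le1/4$ and $\kappa>0$, then $\|\nabla\Psi(y)-\kappa a_t\|\ge\kappa/4$.*
4. *Outside $\bigcup_{v\ge t}\mathcal C_v$, $\Psi$ equals a function $\Psi_t$ determined by $a_1,\dots,a_{t-1}$. This union contains the ball $\|y-y_s\|\le1/2$ for every $s>t$.*

*Moreover, $\Psi$ has $C^\infty$ modifications that satisfy 1 and 4 and whose gradients are uniformly as close to $\nabla\Psi$ as desired.*

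The next lemma supplies the vectors $u_t$ and the noise that hides them. Put $\Lambda=0$ for the forward and central stencils, and $\Lambda=\sigma_0/(p\sqrt{n_c})$ for the other oracles.

**Lemma 4.** *For each oracle one can choose block sizes $p_0\ge p/2$ and $p_j\ge p^{1/3}$, parameters $b_j,\gamma_j$, a random $C^\infty$ function $H$ independent of the keys $a$, and a noise $\Xi(z,\xi)$, with the following properties.*

1. *With probability at least $0.99$, we have $|H|\le Cd_0$, $\|\nabla H\|\le C$ and $\|\nabla^2H\|\le C/d_0$ everywhere. Here $C$ does not depend on $d_0$.*
2. *Given $a$, the vectors $u_t=-\nabla_xH(0,y_t)$, $t\in[N]$, are i.i.d. Their law is either uniform on $\{\pm p_0^{-1/2}\}^{p_0}$ or $\mathcal N(0,I/p_0)$.*
3. *The noise has mean zero, is $C^2$ and $C(1+\Lambda)$-smooth, and satisfies $\mathbb E(\partial_l\Xi)^2\le C\sigma_0^2/p$. For the central stencil this holds after conditioning $\xi$ on an event whose probability can be made arbitrarily close to one.*
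4. *There is a random variable $\Omega$ such that $H$ is a function of $(a,u,\Omega)$ and $I(u;\Omega\mid a)\le Np_0/2000$. Let $\mathsf P_{q,H}$ be the law of the answer to a query $q$ for the sample $H+\Xi$. There are laws $\mathsf R_{q,\Omega}$ such that, for every $q$,*
$$\mathbb E\big[\mathrm{KL}(\mathsf P_{q,H}\,\|\,\mathsf R_{q,\Omega})\mid a,H\big]\le Cn_c/\sigma_0^2.\tag{7}$$
*For the line oracle, the right side is $C|\mathcal S|/\sigma_0^2$.*

Lemmas 3 and 4 are proved in Appendices A and B. Every agent receives $F=f+\Xi$, where
$$f(x,y)=\frac{\|x\|^2}2+H(x,y)+A\Big[\Psi(y)-\kappa\sum_{t<N}\chi(\|x-u_t\|)\,\phi_t(y)\Big]\tag{8}$$
and $\phi_t(y)=\chi(\|y-y_t\|)\big(1+\langle a_t,y-y_t\rangle\big)\ge0$.

**Lemma 5.** *There are absolute constants $d_0,\kappa,A$ such that the following holds on the event in Lemma 4(1). The function $f$ is $C$-smooth, $f(0)-\inf f\le CN$, and $\|\nabla f(x,y)\|\le1/10$ implies $\|y-y_N\|<1/4$.*

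*Proof.* Choose $d_0$ large, then $\kappa$ small, then $A$ large. The $\phi_t$ have disjoint supports, which gives the first two claims.

Suppose $\|\nabla f(x,y)\|\le1/10$. Then $\|\nabla\Psi(y)\|\le C\kappa+C/A<1/16$, so $\|y-y_t\|<1/4$ for some $t$. Assume $t<N$ and put $w=x-u_t$. Since $\chi'\le0$, there is $\mu\ge0$ with
$$\nabla_xf=(1+\mu)w+\big[\nabla_xH(x,y)-\nabla_xH(0,y_t)\big].$$
As $\|u_t\|\le C$, the bracket has norm at most $(C/d_0)(\|w\|+C)\le(\|w\|+1)/100$. Hence $\|w\|<1/4$. It follows that $\nabla_yf=\nabla_yH+A(\nabla\Psi-\kappa a_t)$. By Lemma 3(3), its norm is at least $A\kappa/4-C>1$, a contradiction. ∎

From now on, $\Psi$ is a $C^\infty$ modification so close to the original that Lemma 5 holds with $1/20$ in place of $1/10$.

### C. Proof of Theorem 2

List the queries of all agents in one sequence, and treat the output as a final unanswered query. Suppose that
$$Q\le cNp\sigma_0^2/n_c.\tag{9}$$
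We first show that $\|\nabla f\|>1/20$ at the output with probability at least $1/2$.

**Step 1: a fixed line misses the hidden sets.** Each answer is determined by the sample on the lines $z+\mathbb Re_l$, $l\in\mathcal S$. The run involves at most $\bar Q=Np\sigma_0^2$ such lines.

The projection of a fixed line onto block $j$ lies in a two-dimensional subspace. If the line meets $\mathcal C_v$, then the projection of $a_v^\perp$ onto this subspace has norm above $1/8$. By concentration on the sphere, this has probability at most $4e^{-(p_j-1)/288}$.

A fixed coordinate line meets $\mathcal B_t=\{(x,y):\|x-u_t\|\le1/2\}$ with probability at most $e^{-p_0/10}$. To see this, discard the coordinate that varies along the line. For sign vectors, the probability is at most $\mathbb P(\mathrm{Bin}(p_0-1,1/2)\le p_0/4)$. For Gaussian vectors, Anderson's inequality bounds it by the probability that a chi-squared variable with $p_0-1$ degrees of freedom is at most $p_0/4$. Chernoff's bound handles both cases.

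**Step 2: a simulated oracle.** Keep a counter $t$, initially $1$. When a query arrives, increase $t$ repeatedly as long as $t<N$ and one of the query's lines meets $\mathcal B_t$. Then answer with the sample $f^{(t)}+H+\Xi$. Here $f^{(t)}$ is $f-H$ with $\Psi$ replaced by $\Psi_t$ and with the summands of index at least $t$ deleted from (8). It depends only on $a_1,\dots,a_{t-1}$ and $u_1,\dots,u_{t-1}$.

Call a query *lucky* if, after the counter update, one of its lines meets some $\mathcal C_v$ with $v\ge t$. If a query is not lucky, its simulated answer is correct. Indeed, Lemma 3(4) takes care of $\Psi$ and the summands above $t$, and summand $t$ vanishes outside $\mathcal B_t$. By Lemmas 3(4) and 5, an output with gradient norm at most $1/20$ requires either a lucky query or the event $\mathcal E$ that the counter reaches $N$.

**Step 3: lucky queries are rare.** Fix $v$ and consider the simulation with its counter capped at $v$. It is independent of $a_v$, and it agrees with the uncapped simulation while the counter is at most $v$. Step 1 and the dimension condition give
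$$\mathbb P(\text{some query is lucky})\le4N\bar Q\,e^{-(p^{1/3}-1)/288}\le0.01.$$

**Step 4: the counter rarely reaches $N$.** Define a reference experiment $\tilde{\mathbb P}$ as follows. Draw $(a,\Omega)$ from its original law and draw $u$ independently. Run the simulation with the contribution of $H+\Xi$ to each answer drawn from $\mathsf R_{q,\Omega}$.

Under $\tilde{\mathbb P}$, the simulation capped at $t$ does not involve $u_t,\dots,u_N$. The counter can pass $t$ only if a line of that capped simulation meets $\mathcal B_t$. Conditioning successively on $u_1,u_2,\dots$ gives
$$\tilde{\mathbb P}(\mathcal E)\le(\bar Qe^{-p_0/10})^{N-1}\le e^{-Np_0/40}.$$
Under the law $\mathbb P$ of the original simulation, the queries are independent of $\Omega$ given $(a,H)$. Apply the chain rule to $(a,u,\Omega)$, the algorithm's random seed, and the answers. By Lemma 4(4),
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le Np_0/2000+CQn_c/\sigma_0^2.$$
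Data processing for the indicator of $\mathcal E$, together with (9), now gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\log2}{Np_0/40}\le0.1.$$
Finally, condition $H$ on the event in Lemma 4(1). For the central stencil, also condition the noise as in Lemma 4(3), at a total variation cost of at most $0.01$ over the run. The success probability is then at most $0.12/0.99<1/2$.

**Step 5: scaling.** For some absolute $C_1\ge1$, the instances have sample smoothness at most $C_1(1+\Lambda)$, coordinate variance at most $C_1^2\sigma_0^2/p$, and gap at most $C_1N$. Set
$$\sigma_0=\frac{\sigma}{40C_1\epsilon},\qquad \ell=\frac{L}{C_1(1+\Lambda)},\qquad \tilde F(z,\xi)=\frac{(40\epsilon)^2}{\ell}F\Big(\frac{\ell z}{40\epsilon},\xi\Big).$$
Let $N$ be the largest power of two with $C_1N(40\epsilon)^2/\ell\le\Delta$. Condition (6) ensures $\sigma_0\ge1$, $N\ge2$, and the dimension condition. The samples $\tilde F$ satisfy Assumptions 2–4.

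Under (9), the rescaled gradient at the output exceeds $2\epsilon$ with probability at least $1/2$. Its mean square therefore exceeds $\epsilon^2$ on some instance. A correct algorithm must violate (9), so
$$Q\ge c\,\frac{Q_1}{1+\Lambda}.$$
Either $\Lambda=0$, or $\Lambda$ is a constant multiple of $Q_1/Q_2$. This proves both claims. ∎

## V. Conclusions

Forward and central coordinate stencils each have minimax complexity $Q_1$, and their union has complexity $\min\{Q_1,Q_2\}$. The central value matters because it gives access to the Laplacian, which is enough for variance reduction. The bounds are tight in $p,n_c,n,L,\Delta,\sigma$ and $\epsilon$ in the range of Corollary 1. We have not determined the optimal lower-order network term in (4), or the smallest dimension in which Theorem 2 holds.

## Appendix A: Proof of Lemma 3

Let $\rho(w)=\sqrt{1+\|w\|^2}-1$ and $\Phi(r)=\int_0^r\min\{s_+,1\}\,ds$. For a node $v$ of height $j$, abbreviate $a=a_v$, $d=d_j$ and $w=y^j$, and put
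$$r_v(w)=4\rho(da)-4\rho(w-da)-\|w\|.$$
This function is concave and $5$-Lipschitz, with $r_v(0)=0$, $r_v\le4d$ and $r_v(da)\ge3d-4$. Convexity of $\rho$ gives
$$r_v(w)\le4\langle a,w\rangle_+-\|w\|\le3\|w\|.\tag{10}$$
The strictly convex function $\rho-r_v$ attains its minimum on the axis $\mathbb Ra$. Denote the minimizer by $d_j^*a$. The derivative along the axis is negative at $d-1$ and positive at $d$, so $d_j^*\in(d-1,d)$.

Set $W_0=0$ and $W_j=2W_{j-1}+4d_j$, so that $W_j\le12d_02^j$. Put $h=0$ at the leaves. If $v$ has left child $v^-$ and right child $v^+$, define
$$h_v=\Phi(r_v)+(1-\alpha_v)h_{v^-}+\alpha_vW_{j-1}+\beta_vh_{v^+},$$
where $\alpha_v=\lambda(2r_v/d-2)$ and $\beta_v=\lambda(2r_v/d-3)$. By induction, $0\le h_v\le W_j$. Finally, let
$$\Psi(y)=\sum_j\rho(y^j)-h_{\rm root}(y).$$

**Property 1.** The value bounds are immediate. For smoothness, note that
$$\|\nabla^2r_v(w)\|\le4(1+\|w-da\|^2)^{-1/2}+\|w\|^{-1}.$$
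Since $\Phi'(r_v)\le\min\{1,3\|w\|\}$, the function $\Phi(r_v)$ is $32$-smooth.

The weights $\alpha_v,\beta_v$ vary only where $d\le r_v\le2d$. There $\|w\|\ge d/3$ and $\|w-da\|\ge(d-4)/5$, so their gradients are $\mathcal O(1/d)$ and their Hessians are $\mathcal O(1/d^2)$. Also $(1-\alpha_v)+\beta_v\le1$, and $h_{v^\pm}$ depend only on lower blocks. The largest Lipschitz constant $\ell_j$ and smoothness constant $L_j$ of $h_v$ at height $j$ therefore satisfy
$$\ell_j\le\ell_{j-1}+5+C\frac{W_{j-1}}{d_j},\qquad L_j\le\max\{L_{j-1},32\}+C\Big(\frac{\ell_{j-1}}{d_j}+\frac{W_{j-1}}{d_j^2}\Big).$$
Thus $\ell_j\le C(4/3)^j$. The increments in the second recursion are $\mathcal O((8/9)^j)$, so $L_J\le C$.

**An estimate for one block.** Write $r=r_v(w)$ and consider
$$G=\nabla\rho(w)-\vartheta\nabla r_v(w)=\nabla\rho(w)+\vartheta\big(4\nabla\rho(w-da)+w/\|w\|\big),\tag{11}$$
where $\vartheta\ge\Phi'(r)$, with equality unless $r\in[d,2d]$. At $w=0$ we set $G=0$. We claim that
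$$\|G\|\ge\tfrac14\min\{1,\|w\|,\|w-d_j^*a\|\}.\tag{12}$$

Let $\perp$ denote the component orthogonal to $a$. In each term of (11) it is a nonnegative multiple of $w_\perp$, so
$$\|G_\perp\|\ge\|w_\perp\|/\sqrt{1+\|w\|^2}.\tag{13}$$
For $0<\|w\|\le2$, the bound $d\ge100$ gives $4\|\nabla\rho(w-da)+a\|\le0.1$. Hence $\langle\nabla r_v,a\rangle\ge2$ and $r\ge4\langle a,w\rangle-1.1\|w\|$. If in addition $\langle a,w\rangle\ge\frac{\sqrt3}2\|w\|$ and $r<1$, then $\vartheta=r\ge2\|w\|$, and so
$$\langle G,a\rangle\le-3\|w\|.\tag{14}$$

We now check (12) in three cases.

- If $r\le0$, then $G=\nabla\rho(w)$, and (12) holds.
- If $r\ge1$, then $\vartheta\ge1$. When $\|w-da\|\ge1$, we get $\|G\|\ge2\sqrt2-2$. Otherwise $r>2d$ and $\vartheta=1$. The function $\rho-r_v$ is $1$-strongly convex on the unit ball around $da$, so $\|G\|\ge\|w-d_j^*a\|$.
- If $0<r<1$, then $\vartheta=r$ and $\langle a,w\rangle>0$. Concavity gives $\langle\nabla r_v,w\rangle\le r$. For $\|w\|\ge2$ this yields $\langle G,w\rangle/\|w\|\ge2/\sqrt5-1/2>1/4$. For $\|w\|<2$, use (13) when $\|w_\perp\|\ge\|w\|/2$, and (14) otherwise.

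**Property 2.** Since $0\le h_{v^\pm}\le W_{J-1}$ at the root $v$, the gradient of $\Psi$ in block $J$ has the form (11). By (12), $y^J$ is within $4\|G\|<1$ of $0$ or of $d_J^*a_v$. In the first case $r_v<d_J$, and locally $h_v=\Phi(r_v)+h_{v^-}$. In the second case $r_v>2d_J$, and locally $h_v=\Phi(r_v)+W_{J-1}+h_{v^+}$. Repeat the argument at the selected child until a leaf $t$ is reached. Summing the squared block estimates proves the property.

**Property 3.** In the block of node $t$ we have $\|w\|\le1/4$ and $r<1$, and the gradient of $\Psi$ is (11) with $\vartheta=r_+$. If $\langle a,w\rangle\le0$ or $\langle a,w\rangle\ge\frac{\sqrt3}2\|w\|$, then $\langle G,a\rangle\le0$ by (10) or (14). Otherwise (13) gives $\langle G,a\rangle\le\|w\|\le3\|G_\perp\|$. In all cases,
$$\kappa=\langle G,a\rangle-\langle G-\kappa a,a\rangle\le3\|G_\perp\|+\|G-\kappa a\|\le4\|G-\kappa a\|.$$

**Property 4.** By (10), $r_v\le0$ outside $\mathcal C_v$. Define $\Psi_t$ by replacing $r_v$ with $0$ for every $v\ge t$. For $s>t$, the lowest common ancestor $v$ of leaves $t$ and $s$ satisfies $v\ge t$, and the corresponding block of $y_s$ is $d_j^*a_v$. The ball of radius $1/2$ around $y_s$ thus lies in $\mathcal C_v$.

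For the last assertion, convolve $\Phi$ with a $C^\infty$ probability density supported in $[\mu,2\mu]$. The resulting function $\Phi_\mu$ vanishes for $r\le\mu$, so the new $\Psi$ is $C^\infty$. Since $0\le\Phi_\mu'\le\Phi'$ and $|\Phi_\mu''|\le1$, properties 1 and 4 persist. As $\mu\to0$, both $\Phi_\mu$ and $\Phi_\mu'$ converge uniformly, and hence so does $\nabla\Psi$. ∎

## Appendix B: Proof of Lemma 4

Put $\zeta_0=\sigma_0/\sqrt p$. Every noise below is a linear combination of fixed functions with independent coefficients. Coefficients named $\xi$ are standard Gaussian. Those named $\eta$ have density $\nu(\tau)\propto(1-\tau^2)_+^3$.

If $H$ agrees on the queried set with a linear combination of the same functions, then adding $H$ merely shifts the coefficients. By data processing, it suffices to bound the relative entropy of these shifts.

A Gaussian shift $s$ costs $s^2/2$. For the bounded coefficients, each $\bar s\ge0$ admits a reference density $\nu_{\bar s}$ with
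$$\mathrm{KL}\big(\nu(\cdot-s)\,\|\,\nu_{\bar s}\big)\le C\bar s^2\qquad\text{whenever }|s|\le\bar s.\tag{15}$$
For $\bar s>1/2$, take the uniform density on $[-1-\bar s,1+\bar s]$. Otherwise take $\nu_{\bar s}=(1-\bar s^2)\nu+\bar s^2\,\mathrm{Unif}[-2,2]$. Taylor's formula and $(\nu')^2\le C\nu$ give $(\nu(\cdot-s)-\nu_{\bar s})^2\le C\bar s^2\nu_{\bar s}$. This bounds the chi-squared divergence and proves (15).

### 1. The function $H$ for all oracles except the central stencil

Take $p_j=\lfloor p/(4j^2)\rfloor$, $b_j=\mathbf 1/\sqrt{p_j}$ and $\gamma_j=1/8$ for $j\in[J]$. The remaining coordinates form block $0$. The size requirements hold, and $p_j\ge p/(8(j+1)^2)$ for all $j\ge0$.

Put $\lambda_j(y)=\lambda(8\langle b_j,y^j\rangle/d_j^*)$. Let $w_t(y)$ be the product over $j$ of $1-\lambda_j$ or $\lambda_j$, according as leaf $t$ lies to the left or right of its ancestor at height $j$. Then $w_t\ge0$, $\sum_tw_t=1$ and $w_t(y_t)=1$.

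Draw the $u_t$ independently and uniformly from $\{\pm p_0^{-1/2}\}^{p_0}$. With $R=\sqrt{pn_c}$ and $\|z\|_*^2=\sum_{j\ge0}\|z^j\|^2/d_j^2$, define
$$H^0=-d_0\sum_tw_t(y)\sin\frac{\langle u_t,x\rangle}{d_0},\qquad X=\chi(\|z\|_*/R),\qquad H=XH^0.$$
Since $\|(0,y_t)\|_*\le\sqrt J<R/4$, property 2 holds. For a direction $e$ and $k\le5$, the product form of $w_t$ gives
$$|\partial_e^kH^0|\le Cd_0\Big(\sum_j\|e^j\|/d_j\Big)^k,\qquad |\partial_e^kX|\le C(\|e\|_*/R)^k.$$
As $\sum_j1/d_j\le3/d_0$, property 1 follows. From here on, constants may depend on $d_0$.

Within each block, the entries of $u_t$ or $b_j$ have equal magnitude. For a coordinate $l$ in block $j$, put $\theta_j=1/(d_j\sqrt{p_j})\le C/\sqrt p$. Then
$$|\partial_l^kH^0|\le C\theta_j^k,\qquad |\partial_l^kX|\le C(\theta_j/\sqrt{n_c})^k\qquad(k\le5).\tag{16}$$
Moreover, **$S_lH^0(z)$ is the same for all $l$ in a given block**. For $j\ge1$, this holds because $H^0$ depends on $y^j$ only through its coordinate sum. For $j=0$, it follows from the addition formula for the sine.

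We take $\Omega$ constant. Each noise includes a constant term $\varsigma\xi_0$. If a stencil misses the compact support of $X$, no shift is needed. Otherwise, we first match the differences of $H$, using shifts bounded uniformly over queries. We then match the value at one stencil point in that support. The required constant is bounded independently of the query, so its cost is negligible for large $\varsigma$.

**Forward stencil.** Take $\Xi=\varsigma\xi_0+\zeta_0\sum_l\xi_lz_l$. By (16), each forward difference is matched by shifting $\xi_l$ by at most $C/\sigma_0$. This proves properties 3 and 4.

**Full stencil and diagonal oracle.** Here $\Lambda=\zeta_0/R$. Define $\varphi_j$ by $\varphi_j(0)=\varphi_j'(0)=0$ and $\varphi_j''(\tau)=\chi(|\tau|/(12Rd_j))/d_j$. Then $|\varphi_j'|\le6R$, and $\varphi_j(\tau)=\tau^2/(2d_j)$ for $|\tau|\le3Rd_j$. The noise
$$\Xi=\varsigma\xi_0+\zeta_0\sum_l\xi_lz_l+\Lambda\sum_j\sum_{l\in\text{block }j}(\eta_j+\eta'_l)\,\varphi_j(z_l)$$
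satisfies property 3. We match the second differences block by block. Let $\mathcal S_j$ be the part of $\mathcal S$ in block $j$.

*Case $\delta\le Rd_j$, including $\delta=0$.* If none of the points $z$ and $z\pm\delta e_l$, $l\in\mathcal S_j$, lies in the support of $X$, there is nothing to match. Otherwise $\|z^j\|\le\frac32Rd_j$, so $S_l\varphi_j=1/d_j$ and $D_l\varphi_j=z_l/d_j$. The discrete product rule and (16) give
$$S_lH=\mu_j+\mu'_l,\qquad |\mu_j|\le C\theta_j^2,\qquad |\mu'_l|\le C\theta_j^2/\sqrt{n_c},$$
where $\mu_j=X(z)S_lH^0(z)$ does not depend on $l$.

Shift $\eta_j$ by $d_j\mu_j/\Lambda$, and shift $\eta_l'$ by $d_j\mu'_l/\Lambda$ for $l\in\mathcal S_j$. By (15), this costs at most $C/(\Lambda d_jp_j)^2$. The shifts change the central differences by $z_lS_lH$. The squares of these changes sum to at most $CR^2/(d_jp_j)^2$.

*Case $\delta>Rd_j$.* We need only consider those $l\in\mathcal S_j$ for which one of $z$, $z\pm\delta e_l$ lies in the support of $X$. The $l$th coordinate of that point has magnitude at most $Rd_j/2$. Hence
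$$\delta^2S_l\varphi_j=\int_{-\delta}^{\delta}(\delta-|\tau|)\varphi_j''(z_l+\tau)\,d\tau\ge R^2d_j/2,$$
whereas $\delta^2|S_lH|\le4d_0$. A shift of $\eta'_l$ by at most $8/(\Lambda R^2)\le8/\sigma_0$ suffices. It changes the central difference by at most $48/R$.

In both cases the bounds on the shifts depend only on the query, as (15) requires. Since $\sum_j(d_jp_j)^{-2}\le C/p^2$ and $(\Lambda p)^{-2}=n_c/\sigma_0^2$, their total cost is at most $Cn_c/\sigma_0^2$.

It remains to match the central differences by shifting the $\xi_l$. Both $\sum_{l\in\mathcal S}(D_lH)^2$ and the sum of the squared changes above are at most $Cn_c/p$. This last step costs at most $Cn_c/(p\zeta_0^2)$, which proves (7).

**Line oracle.** Here $R=\sqrt p$. For $l$ in block $j$, put $\tau_l=z_l/(Rd_j)$, and take
$$\Xi=\varsigma\xi_0+\zeta_0\sum_j\sum_{l\in\text{block }j}Rd_j\,\chi(|\tau_l|/2)\sum_{m\ge1}\frac{\eta_{l,m}}{m^4}\sin\frac{\pi m(\tau_l+1)}2.$$
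The series converges in $C^2$. We have $|\partial_l\Xi|\le C\zeta_0$, and the Hessian is diagonal with entries at most $C\Lambda$. Thus property 3 holds.

Let $H_l$ be the restriction of $H$ to the queried line in direction $l$. As a function of $\tau_l$, it is supported in $[-1/2,1/2]$, where the cutoff equals one. By (16), its fifth derivative is at most $C(p/p_j)^{5/2}\le Cd_j$. Its sine coefficients on $[-1,1]$ are therefore at most $Cd_jm^{-5}$. So $H_l$ is produced by shifting each $\eta_{l,m}$ by at most $C/(m\sigma_0)$, at total cost $C/\sigma_0^2$.

On the union of the queried lines, $H$ equals $\sum_{l\in\mathcal S}H_l-(|\mathcal S|-1)H(z)$. The constant is at most $pd_0$ in magnitude and is absorbed by $\varsigma\xi_0$. This proves property 4.

### 2. The central stencil

Take $p_j=\lfloor p/(4J\log p)\rfloor$ for $j\in[J]$, and put $k=\sum_{j\ge1}p_j$ and $p_0=p-k$. Let $\omega=20/d_0$, let $b_j$ be the first coordinate vector of block $j$, and let $\gamma_j=\pi/(2\omega d_j^*)\le1/8$. Define
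$$\Theta(y)=\bigotimes_{l=1}^k\big(\cos\omega[y]_l,\ \sin\omega[y]_l\big),\qquad \psi_l(x)=\sin(\omega x_l)\prod_{l'\ne l}\cos(\omega x_{l'}),$$
where $[y]_l$ is the $l$th coordinate of $y$. Let $U\in\mathbb R^{p_0\times2^k}$ have independent $\mathcal N(0,1/p_0)$ entries, and put
$$H(x,y)=-\omega^{-1}\psi(x)^\top U\,\Theta(y).$$

Then $u_t=U\Theta(y_t)$. Any two stops differ by $\pi/(2\omega)$ in some coordinate, so the vectors $\Theta(y_t)$ are orthonormal. This proves property 2.

For property 1, let $M_U$ be the supremum of $\|Uv\|$ over tensor products $v$ of $k$ unit vectors in $\mathbb C^2$. Approximate each factor within $1/(2k)$ by a point of a net. This bounds $M_U$ by twice a maximum over at most $(5k)^{4k}\le e^p$ fixed unit vectors. Gaussian concentration, applied to real and imaginary parts, gives $M_U\le16$ with probability at least $0.99$.

For complex $y$, we have $\|\Theta(y)\|\le e^{\omega^2\|\operatorname{Im}y\|^2}$. The vector $\psi(x)$ is a subvector of the analogous tensor product in $x$. Thus $|H(z)|\le16\omega^{-1}e^{\omega^2\|\operatorname{Im}z\|^2}$. Cauchy's estimates on discs of radius $1/\omega$ prove property 1.

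In each coordinate, $H$ is a sinusoid of frequency $\omega$. Therefore
$$H(z\pm\delta e_l)=\cos(\omega\delta)H(z)\pm\frac{\sin(\omega\delta)}{\omega}\,\partial_lH(z).\tag{17}$$
The first term does not depend on $l$. Without the central value, all second-order information in $H$ therefore looks like an additive constant.

Choose $\omega'$ so that $\omega/\omega'$ is a large integer, and take
$$\Xi=\varsigma\xi_0+\frac{\zeta_0}{\omega'}\sum_l\big(\xi_l\sin\omega'z_l+\xi_l'\cos\omega'z_l\big).$$
Conditioning each pair $(\xi_l,\xi_l')$ on having norm at most $1/(\zeta_0\omega')$ gives property 3. The probability of this event tends to one as $\omega'\to0$.

For property 4, draw independent $\tilde u_t\sim\mathcal N(0,1000I/p_0)$ and set
$$\Omega=U+\sum_t\tilde u_t\,\Theta(y_t)^\top.$$
Given $a$, this matrix consists of the vectors $u_t+\tilde u_t$ and a component independent of them and of $u$. Hence $I(u;\Omega\mid a)=\frac12Np_0\log(1.001)\le Np_0/2000$. The matrix $U$ is determined by $(a,u,\Omega)$.

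Let $H'$ be defined like $H$ with $\Omega$ in place of $U$. Let $\mathsf R_{q,\Omega}$ be the law of the answer for $H'+\Xi$. The difference $\tilde H=H-H'$ satisfies (17).

The function $\tau\mapsto(\zeta_0/\omega')\sin\omega'(\tau-z_l)$ corresponds to a shift of $(\xi_l,\xi_l')$ of norm one. Since $\omega/\omega'$ is an integer, $|\sin\omega\delta|/\omega\le|\sin\omega'\delta|/\omega'$ for every $\delta$. On the central stencil, $\tilde H$ is therefore produced by shifts of norm at most $|\partial_l\tilde H(z)|/\zeta_0$ for $l\in\mathcal S$, together with a shift of $\xi_0$ by at most $|\tilde H(z)|/\varsigma$.

Finally, $\|\psi\otimes\Theta\|\le1$ and $\|\partial_l(\psi\otimes\Theta)\|\le\omega$. Averaging over the $\tilde u_t$ gives
$$\mathbb E\big[(\partial_l\tilde H(z))^2\mid a,H\big]\le\frac{1000}{p_0},\qquad \mathbb E\big[\tilde H(z)^2\mid a,H\big]\le\frac{1000}{p_0\,\omega^2}.$$
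For large $\varsigma$, the expected relative entropy is at most $Cn_c/(p\zeta_0^2)=Cn_c/\sigma_0^2$. This is (7). ∎
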